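\documentclass[final,3p]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCk}{\mathrm{VC}_{k\text{-}\mathrm{con}}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Munaro's Upper Bound on the VC-Dimension\\ with Respect to $k$-Connected Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a connected graph and let $\ell(G)$ be the largest number of leaves in a spanning tree of $G$. Munaro proved that, for $k \geq 2$, a set of vertices shattered by the $k$-connected subgraphs of $G$ has size at most $\ell(G) - k + 1$. We give a short, self-contained proof of this tight bound. It works directly from the definition of $k$-connectivity and needs neither Menger's Theorem nor the Fan Lemma.
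\end{abstract}

\end{frontmatter}

\section{Introduction}

The VC-dimension, which goes back to Vapnik and Chervonenkis \cite{VC71}, measures a set system by the largest set on which it realizes every possible trace. A graph carries many natural set systems. Haussler and Welzl \cite{HW87} looked at the one formed by the closed neighbourhoods, and Kranakis et al.\ \cite{KKRUW97} at those formed by stars, paths, trees and other kinds of subgraphs. The common framework is the following.

\begin{definition}
Let $\mathcal{P}$ be a family of subgraphs of a graph $G$. A set $A \subseteq V(G)$ is \textit{shattered} by $\mathcal{P}$ if, for each $B \subseteq A$, some $H \in \mathcal{P}$ satisfies $V(H) \cap A = B$. The largest size of a shattered set is the \textit{VC-dimension} $\VC_{\mathcal{P}}(G)$. If $\mathcal{P}$ is empty, no set is shattered and we put $\VC_{\mathcal{P}}(G) = -\infty$.
\end{definition}

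All graphs are finite and simple. A graph is \textit{$k$-connected} if it has more than $k$ vertices and stays connected whenever fewer than $k$ of them are deleted. In particular, its minimum degree is at least $k$. We write $\VC_{\mathrm{con}}$ and $\VCk$ for the VC-dimensions with respect to connected and $k$-connected subgraphs. Both are controlled by $\ell(G)$, the largest number of leaves in a spanning tree of $G$.

\begin{theorem}[Kranakis et al.\ \cite{KKRUW97}]\label{con}
If $G$ is a connected graph with at least three vertices, then $\VC_{\mathrm{con}}(G)$ is either $\ell(G)$ or $\ell(G) + 1$.
\end{theorem}

The upper bound comes from joining one vertex $r$ of a shattered set $A$ to each of the others by a path with no inner vertex in $A$. Munaro \cite{Mun16} refined this construction to show that $\VCk(G) \leq \ell(G) - k + 1$ for connected $G$ and $k \geq 2$. Reserving some neighbours of $r$ as further leaves quickly gives a tree with $|A| + k - 2$ leaves, and the difficulty is to find one more. The argument in \cite{Mun16}, the only previous proof known to us, splits $A \setminus \{r\}$ into two classes according to the existence of certain fans. It then rebuilds the tree in a long series of cases, with eight intermediate claims and repeated use of Menger's Theorem and the Fan Lemma.

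\subsection{Our results}

In Section~\ref{second} we give a short proof of Munaro's upper bound, for every connected graph and every $k \geq 2$. We keep three ingredients of \cite{Mun16}: the use of the subgraphs meeting $A$ in one or two vertices, the idea of routing paths from $r$ around a reserved set, and the observation that a leaf with two neighbours outside a tree yields an extra leaf. What is new is the choice of the reserved set, together with a stopping rule for the construction.

We work with neighbourhoods of connected sets rather than with trees. This translation is standard, and Simon \cite[Corollary~3.9]{Sim25} uses it in the study of connected subgraphs as a concept class. We prove the form we need.

\section{Bounds on the VC-dimension}\label{second}

A non-empty set of vertices is \textit{connected} if it induces a connected subgraph. We denote by $N(X)$ the set of vertices outside $X$ with a neighbour in $X$, and we let $N[X] = X \cup N(X)$.

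The plan is as follows. We reserve $k - 1$ vertices in a component of $G - A$, in such a way that the rest $C$ of that component is connected and dominates them. Then we grow $C$ until it first dominates $A$. A vertex $w \in A$ reached at the last step has only one neighbour in the resulting set, whereas a $k$-connected subgraph meeting $A$ in $w$ alone must avoid all the reserved vertices. These two facts produce the extra leaf. The following lemma serves both to choose $C$ and to pass to a spanning tree.

\begin{lemma}\label{extend}
Let $X$ be a connected set in a connected graph $H$, and let $t$ be an integer with $0 \leq t \leq |N(X)|$. Then there is a connected set $C \supseteq X$ with $N[C] = V(H)$ and $|N(C)| = t$. In particular, $\ell(H) \geq |N(X)|$.
\end{lemma}

\begin{proof}
Take a maximal connected set $C \supseteq X$ with $|N(C)| \geq t$. If $|N(C)| > t$, we could add any vertex of $N(C)$ to $C$. If a vertex of $N(C)$ had a neighbour outside $N[C]$, we could add that vertex to $C$. Hence $|N(C)| = t$ and, since $H$ is connected, $N[C] = V(H)$. For the last assertion, take $t = |N(X)|$ and attach the vertices of $N(C)$ as leaves to a spanning tree of $H[C]$.
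\end{proof}

\begin{theorem}[Munaro \cite{Mun16}]\label{kcon}
If $G$ is a connected graph and $k \geq 2$, then $\VCk(G) \leq \ell(G) - k + 1$.
\end{theorem}

\begin{proof}
Let $A$ be shattered by the $k$-connected subgraphs of $G$. By Lemma~\ref{extend}, it suffices to find a connected set $X$ with $|N(X)| \geq |A| + k - 1$. If $A = \varnothing$, a single vertex of a $k$-connected subgraph will do. Otherwise, fix $r \in A$. For each $a \in A$, choose $k$-connected subgraphs $G_{a}$ and $G_{ra}$ meeting $A$ exactly in $\{a\}$ and $\{r, a\}$, respectively.

Let $v$ be a neighbour of $r$ in $G_{r}$, and let $K$ be the component of $G - A$ containing $v$. The vertex $v$ has at least $k - 1$ neighbours in $G_{r} - r$, and they all lie in $K$. So Lemma~\ref{extend}, applied to $\{v\}$ in the graph $K$, gives a partition
\[
V(K) = C \cup U, \qquad \text{where $C$ is connected,} \quad v \in C, \quad U \subseteq N(C), \quad |U| = k - 1.
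\]
Note that $r \in N(C)$. If $A \subseteq N(C)$, we take $X = C$. Assume therefore that some vertex of $A \setminus \{r\}$ has no neighbour in $C$, and put
\[
S = U \cup (A \setminus \{r\}).
\]
As $|S| = |A| + k - 2$, we need a connected set $X$ with $|N(X)| > |S|$.

\begin{claim}\label{last}
There are a connected set $D$ with $S \subseteq N(D)$ and a vertex $w \in A \setminus \{r\}$ having exactly one neighbour in $D$ and none in $C$.
\end{claim}

Let $R$ be the component of $G - S$ containing the connected set $C \cup \{r\}$. Every $a \in A \setminus \{r\}$ has a neighbour in $R$: the graph $G_{ra} - U$ is connected, so it contains an $r$--$a$ path, and this path meets $S$ only in $a$. Starting from $C$, add vertices of $R$ one at a time, keeping the set connected, and stop as soon as every vertex of $A \setminus \{r\}$ has a neighbour in it. Call the resulting set $D$. Since $C \subseteq D \subseteq V(R)$, we have $S \subseteq N(D)$. By our assumption at least one step was made, and we let $w$ be a vertex of $A \setminus \{r\}$ which had no neighbour in the set before the last step. This proves the claim.

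\begin{claim}\label{avoid}
The connected graph $G_{w} - w$ contains no vertex of $S$.
\end{claim}

It is a subgraph of $G - A$, so if it met $U$ it would lie inside the component $K$. Then $w$ would have at least $k$ neighbours in $C \cup U$. This is impossible, because $w$ has none in $C$ and $|U| = k - 1$. This proves the claim.

\medskip

If $N(D) \neq S$, we take $X = D$. If $N(D) = S$, then Claim~\ref{avoid} shows that $G_{w} - w$ lies either entirely inside $D$ or entirely outside $N[D]$. It contains at least $k \geq 2$ neighbours of $w$, while $D$ contains only one, so it lies outside $N[D]$. Therefore
\[
|N(D \cup \{w\})| \geq |S| - 1 + k > |S|,
\]
and we take $X = D \cup \{w\}$.
\end{proof}

For completeness, we recall Munaro's examples showing that the bound cannot be lowered.

\begin{proposition}[Munaro \cite{Mun16}]
Let $k \geq 2$ and $x \geq 2k$ be integers. Then equality holds in Theorem~\ref{kcon} for some connected graph $G$ with $\ell(G) = x$.
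\end{proposition}

\begin{proof}
Let $G$ consist of a clique $Q$ of size $k + 1$ and an independent set $A$ of size $x - k + 1 \geq k + 1$. Join each vertex of $A$ to all but one vertex of $Q$, so that every vertex of $Q$ is missed at least once. For each $B \subseteq A$, the graph $G[Q \cup B]$ is $k$-connected: after deleting fewer than $k$ vertices, each remaining vertex of $B$ still has a neighbour in what is left of the clique. Hence $A$ is shattered. Moreover, $G$ has $x + 2$ vertices and no spanning star, so $\ell(G) \leq x$. By Theorem~\ref{kcon},
\[
x - k + 1 \leq \VCk(G) \leq \ell(G) - k + 1 \leq x - k + 1. \qedhere
\]
\end{proof}

\section{Conclusion}

For a non-empty shattered set $A$, one of the three nested sets $C$, $D$ and $D \cup \{w\}$ has at least $|A| + k - 1$ neighbours. The construction only ever adds vertices, so no tree has to be rerooted and no path rerouted. The step that replaces the case analysis of \cite{Mun16} is Claim~\ref{avoid}, which holds because $C$ and the reserved set $U$ together fill a whole component of $G - A$.

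\end{document}
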